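# The worst-case complexity of oblivious subspace methods for nonconvex optimisation at polynomial accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A random subspace second-order method sees the gradient and Hessian only along the $l$ rows of a sketching matrix. It can attain the rate $\epsilon^{-3/2}$ when $l$ is a large enough multiple of the rank of the Hessian. We determine the cost of using smaller sketches. Consider objectives with Lipschitz gradient and Hessian that vary in $r$ directions, where $r$ may be the full dimension. Every randomised method whose sketches are drawn independently of the objective needs

$$\Omega\left(\min\left\{(r/l)\,\epsilon^{-7/4},\ (r/l)^{4/3}\epsilon^{-3/2}\right\}\right)$$

sketched evaluations to find an $\epsilon$-stationary point. This holds when $r/l$ exceeds a constant and $\epsilon$ is small but at least inverse polynomial in $r$. The method may have unlimited memory and may choose a bounded number of rows of each sketch adaptively. If $\epsilon$ is at least inverse polynomial in $r/l$, the bound holds even when each evaluation reveals the objective on the whole sketched subspace. A method built from Gaussian sketches matches the bound up to logarithms.

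## 1. Introduction

Cubic regularisation finds a point with $\|\nabla f(x)\|\le\epsilon$ in $\mathcal O(\epsilon^{-3/2})$ iterations [15], and this order is optimal [4]. Each iteration needs a full Hessian, which is out of reach when the number $d$ of variables is large.

The R-ARC method of Shao and Cartis [16], developed further in [7], uses only $S_k\nabla f(x_k)$ and $S_k\nabla^2f(x_k)S_k^T$, where $S_k\in\mathbb R^{l\times d}$ is drawn independently of $f$. It retains the order $\epsilon^{-3/2}$ if $S_k$ embeds the span of the gradient and the columns of the Hessian. For Hessians of rank $r$, this requires $l\ge r$.

That analysis does not say what can be achieved when $l\ll r$. A different ensemble might help, as might momentum, storing past sketches, or solving the subspace problem exactly. The possible gain is large, since one sketched Hessian contains about $l^2/2$ numbers and one sketched gradient only $l$.

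We prove a lower bound that covers all these possibilities, for polynomially small $\epsilon$, and show that it is attained up to logarithms. There are two regimes. At moderate accuracy, sketched Hessians give no worst-case advantage over sketched gradients. At high accuracy, the order $\epsilon^{-3/2}$ is available for every sketch size, at a cost factor of $(r/l)^{4/3}$.

The lower bound is the main contribution. Of the numbers that one evaluation reveals about a quadratic, all but $\mathcal O(l)$ could have been requested in advance. We show that such advance information is of little use: a random positive definite system remains hard to solve after a constant fraction of its matrix has been measured. We then build a smooth objective that forces a method to solve a long sequence of these systems.

## 2. Oblivious subspace methods

Norms are Euclidean, or the induced operator norms. We consider two oracles, each queried with a point $x\in\mathbb R^d$ and a matrix $S\in\mathbb R^{l\times d}$.

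- The *second-order oracle* returns $f(x)$, $S\nabla f(x)$ and $S\nabla^2f(x)S^T$.
- The *restriction oracle* returns the entire function $\hat s\mapsto f(x+S^T\hat s)$ on $\mathbb R^l$.

All answers are exact.

> **Algorithm 1: Oblivious subspace method with at most $K$ free rows**
>
> **Initialisation.** Designate at most $K$ of the $l$ rows as free. Draw the remaining rows of $S_1,S_2,\dots$, and any other random numbers, from a joint distribution that does not depend on $f$. Set $k=1$.
>
> **1. Choose a query.** Choose $x_k\in\mathbb R^d$ and the free rows of $S_k$ as Borel functions of the random draws and all previous answers.
>
> **2. Call the oracle** at $(x_k,S_k)$.
>
> **3. Stop or continue.** Either return a point computed from the available information, or increase $k$ and go to Step 1.

**Remark 1.** An iteration of R-ARC takes two calls to the second-order oracle, the second of them at the trial point. Algorithm 1 allows Gaussian, hashing and subsampling matrices, as well as cyclic coordinate blocks. It therefore also covers the methods of [13, 20] with a fixed sketch size. Free rows can hold momentum or gradient estimates. The restriction oracle covers subspace tensor methods of every order, and global minimisation over random subspaces as in [6].

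## 3. Worst-case complexity of oblivious subspace methods

**Definition 2.** For $r\le d$, let $\mathcal F(r,\Delta,L_g,L_H)$ consist of the functions $f:\mathbb R^d\to\mathbb R$ such that

- $f(x)=\bar f(U^Tx)$ for some $\bar f$ and some $U\in\mathbb R^{d\times r}$ with orthonormal columns;
- $\nabla f$ is $L_g$-Lipschitz and $\nabla^2f$ is $L_H$-Lipschitz;
- $f(0)-\inf f\le\Delta$.

These are the low-rank functions of [7], and their Hessians have rank at most $r$. When $r=d$, the first condition is no restriction. For $1\le l\le r$ and $\epsilon>0$, put

$$n=\frac rl,\qquad T=\frac{\Delta L_H^{1/2}}{\epsilon^{3/2}},\qquad \kappa=\frac{L_g}{(L_H\epsilon)^{1/2}},$$

and

$$\mathcal N=nT\min\{\kappa^{1/2},n^{1/3}\}
=\min\left\{\frac rl\,\frac{\Delta L_g^{1/2}L_H^{1/4}}{\epsilon^{7/4}},\ \Big(\frac rl\Big)^{4/3}\frac{\Delta L_H^{1/2}}{\epsilon^{3/2}}\right\}.\tag{1}$$

Up to a constant, $T$ is the iteration bound of full-space cubic regularisation.

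**Theorem 3.** *For each integer $K\ge1$ there are constants $c_K,C_K>0$ with the following property. Let $\bar n=r$ for the second-order oracle and $\bar n=n$ for the restriction oracle. Suppose that*

$$n\ge C_K,\qquad \kappa\ge C_K,\qquad \min\{\kappa,n^{2/3}\}\le T\le\bar n^K.\tag{2}$$

*Consider any instance of Algorithm 1 with at most $K$ free rows that makes at most $c_K\mathcal N$ calls. There is an infinitely differentiable $f\in\mathcal F(r,\Delta,L_g,L_H)$ on which its output $x$ satisfies*

$$\mathbb P\big(\|\nabla f(x)\|\le\epsilon\big)\le1/n.$$

**Theorem 4.** *There is an absolute constant $C$ with the following property. Suppose that $\kappa\ge C$ and $T\ge\min\{\kappa,n^{2/3}\}$. There is an instance of Algorithm 1, with the second-order oracle and no free rows, that makes at most $C\mathcal N\log^C(3T)$ calls and, for every $f\in\mathcal F(r,\Delta,L_g,L_H)$, returns a point with $\|\nabla f(x)\|\le\epsilon$ with probability at least $1-2e^{-r/8}$. If $\kappa\le n^{2/3}$, then $C\mathcal N$ calls suffice and only the sketched gradients are used.*

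We note three consequences, each within the range (2).

First, $\mathcal N\ge nT$. An oblivious method can therefore match the full-space bound $\mathcal O(T)$ only if $l$ is proportional to $r$. The sketch size required in [16] is necessary for that purpose.

Second, when $\kappa\le n^{2/3}$, a first-order method is optimal up to a constant. Sketched Hessians do not improve on it. If $T\le n^K$, neither does exact global minimisation in every subspace.

Third, the lower bound cannot be obtained by counting the scalars that a method receives. Suppose that $\kappa,T\ge r^{2/3}$. By Theorem 4 with $l=1$, about $r^{4/3}T$ scalars suffice. Dividing by the order $l^2$ scalars in a call gives $r^{4/3}l^{-2}T$, which is smaller than (1) by a factor $l^{2/3}$.

Sections 4–6 prove Theorem 3, and Section 7 proves Theorem 4.

## 4. Linear systems after preprocessing

A *measurement* of a symmetric $D\times D$ matrix $A$ is an exact value $\operatorname{tr}(XA)$. A *procedure* chooses each $X$ as a Borel function of earlier answers and independent randomness. A matrix–vector product costs $D$ measurements.

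We use the following bounds for an $a\times b$ matrix $G$ with independent $N(0,1)$ entries, where $a\ge b\ge2$ and $t\ge0$:

$$\mathbb P\big(\sigma_{\max}(G)\ge\sqrt a+\sqrt b+t\big)\le e^{-t^2/2},\qquad
\mathbb P\big(\sigma_{\min}(G)\le\sqrt a-\sqrt b-t\big)\le e^{-t^2/2},\tag{3}$$

$$\mathbb P\Big(\sigma_{\min}(G)\le\frac{a-b+1}{e^2\sqrt a}\Big)\le e^{-(a-b+1)}.\tag{4}$$

See [9, Theorem II.13] for (3) and [12, Proposition A.3] for (4).

**Definition 5.** For integers $1\le\nu\le D/6$, let $G$ be a $(D+\nu+1)\times D$ standard Gaussian matrix, and set

$$A=\frac{2e^4D}{\nu^2}\,G^TG,\qquad m=\frac{1000D^2}{\nu^2}.$$

Let $\mathcal G$ be the set of symmetric matrices whose eigenvalues $\lambda_1\le\dots\le\lambda_D$ satisfy $(1+i/\nu)^2\le\lambda_i\le m$ for all $i$.

The matrix $A$ has the Wishart density

$$\varphi(A)\propto(\det A)^{\nu/2}e^{-\theta\operatorname{tr}A},\qquad A\succ0,\tag{5}$$

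for some $\theta>0$. Every $A\in\mathcal G$ satisfies

$$I\preceq A\preceq mI,\qquad \sum_{i>j}\lambda_i^{-1}\le\frac{\nu^2}{\nu+j}\quad(j\ge0).\tag{6}$$

In particular, $\operatorname{tr}A^{-1}\le\nu$.

**Lemma 6.** $\mathbb P(A\notin\mathcal G)\le2e^{-\nu}$.

*Proof.* For $i<D$, delete $i-1$ columns of $G$. Interlacing and (4) give $\lambda_i(G^TG)\ge(\nu+i+1)^2/(2e^4D)$, except with probability $e^{-(\nu+i+1)}$. These probabilities sum to less than $e^{-\nu}$. The bound for $i=D-1$ also gives the required bound for $i=D$.

By (3), $\|G\|^2\le9D$ except with probability $e^{-(2-\sqrt2)^2D/2}\le e^{-\nu}$. Finally, $18e^4<1000$. ∎

Fix the absolute constants

$$\eta=\frac1{16000},\qquad \tau=\frac14\Big(\frac\eta2\Big)^{5/2},\qquad c=\frac{\eta\tau^2}{20}.$$

The next lemma says that a procedure cannot locate nearly all the small eigenvalues of $A$.

**Lemma 7.** *Suppose that a procedure makes at most $D^2/8$ measurements and returns a subspace $Z$ with $\dim Z\le D/8$. Let $P$ be the orthogonal projector onto $Z^\perp$. Then*

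$$\mathbb P\big(A\in\mathcal G,\ \operatorname{tr}(PA^{-1})\le\eta\nu\big)\le e^{-\eta\nu^2/2}.$$

*Proof.* Condition on the procedure's randomness. Let it also measure $\operatorname{tr}A$ and the action of $A$ on $Z$. After orthonormalising and padding, we may assume that it makes exactly $\lfloor D^2/4\rfloor+1$ orthonormal measurements.

The symmetric matrices consistent with the answers form an affine space $\mathcal A$ of dimension at least $D^2/4$. By Fubini's theorem, applied to one measurement at a time, the conditional law of $A$ has density proportional to $\varphi$ on $\mathcal A$.

Fix the answers, and hence $Z$. Let $E\subset\mathcal A$ be the event in the statement. If it is nonempty, choose $A_0\in E$ and consider the dilation of $\mathcal A$ given by

$$A\mapsto A'=A+\frac{A-A_0}{2m}.$$

Let $A\in E$. The symmetric matrix $A_0-A$ vanishes on $Z$, so

$$A_0-A=P(A_0-A)P\preceq mP.$$

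Hence $A'\succeq A-P/2\succ0$. Since $1-t/2\ge e^{-t}$ on $[0,1]$,

$$\frac{\det A'}{\det A}\ge\det\Big(I-\tfrac12A^{-1/2}PA^{-1/2}\Big)\ge e^{-\operatorname{tr}(PA^{-1})}\ge e^{-\eta\nu}.$$

The trace is constant on $\mathcal A$, so (5) gives $\varphi(A')\ge e^{-\eta\nu^2/2}\varphi(A)$.

The dilation multiplies volume in $\mathcal A$ by at least

$$\Big(1+\frac1{2m}\Big)^{D^2/4}\ge e^{D^2/(16m)}=e^{\eta\nu^2}.$$

The conditional probability of the image of $E$ is therefore at least $e^{\eta\nu^2/2}$ times that of $E$. It is also at most one. ∎

**Proposition 8.** *Let $1/c\le\nu\le cD$, and let $g\sim N(0,I/\nu)$ be independent of $A$. Suppose that a procedure makes at most $D^2/16$ measurements, then receives $g$, makes at most $cD^2/\nu$ further measurements, and returns $\hat z$. Then*

$$\mathbb P\big(A\in\mathcal G,\ \|\hat z-A^{-1}g\|\le\tau\big)\le3e^{-c\nu}.$$

*Proof.* We may assume that the procedure is deterministic. Let $p(A)$ be its success probability given $A$.

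Run the first phase once. Then run the second phase on $J=\lceil9\nu/\tau^2\rceil\le10\nu/\tau^2$ independent copies of $g$, restarting each time from the end of the first phase. This takes at most $D^2/8$ measurements, and the outputs span a space of dimension at most $D/8$.

Fix $A\in\mathcal G$. Before one of the repetitions, let $P$ project onto the orthogonal complement of the previous outputs, and put $R=PA^{-1}P$. Suppose that $\operatorname{tr}R>\eta\nu$. By interlacing and (6), the $2\nu/\eta$ largest eigenvalues of $R$ sum to at least $\eta\nu/2$. Hölder's inequality gives

$$\operatorname{tr}R^3\ge(\eta/2)^5\nu=16\tau^2\nu.$$

Let $z=A^{-1}g$ for the new right-hand side. Since $PA^{-2}P\succeq R^2$,

$$\mathbb E\|R^{1/2}z\|^2=\frac{\operatorname{tr}(RA^{-2})}{\nu}\ge16\tau^2,\qquad \mathbb E\|z\|^2\le1.$$

Both norms are $\nu^{-1/2}$-Lipschitz functions of a standard Gaussian vector. Their variances are thus at most $1/\nu\le\tau^2$, so $\mathbb E\|R^{1/2}z\|\ge3\tau$. By Gaussian concentration,

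$$\|R^{1/2}z\|\ge2\tau\quad\text{and}\quad\|z\|\le2,$$

except with probability $p_0=2e^{-\tau^2\nu/2}$.

If also $\|\hat z-z\|\le\tau$, then $\|R^{1/2}\hat z\|\ge\tau$ and $\|P\hat z\|\le3$. Adding $\hat z$ to the span then decreases $\operatorname{tr}(PA^{-1})$ by

$$\frac{\hat z^TR\hat z}{\|P\hat z\|^2}\ge\frac{\tau^2}9.$$

The trace starts at no more than $\nu$ and never increases. After $J$ repetitions it is therefore at most $\eta\nu$, with probability at least $(p(A)-p_0)_+^J$. Lemma 7 and Jensen's inequality yield

$$\mathbb E\big[\mathbf 1_{\mathcal G}\,p(A)\big]\le p_0+e^{-\eta\nu^2/(2J)}\le3e^{-c\nu}.\qquad∎$$

The budget of the second phase has order $D\sqrt m$, which is also the cost of conjugate gradients at constant accuracy. The first phase thus saves at most a constant factor.

## 5. The hard objective

We arrange many linear systems at the leaves of a tree. Solving one system reveals a random vector, called its key, which activates the next system. Sibling leaves share a matrix. The higher levels replace this matrix slowly enough to keep the Hessian Lipschitz, and they allow the same coordinates to be used repeatedly.

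Assume that $1/c\le\nu\le cD$. The tree has height $2K+1$, and its leaves have height $0$. A node of height $i$ has $B_i$ ordered children, where every $B_i\ge2$ is even and $B_1\ge m$. Put

$$M_0=1,\qquad M_i=B_1\cdots B_i,\qquad M=M_{2K+1}.$$

For an integer $p\ge2$, the variables are $y^0\in\mathbb R^D$ and $y^i\in(\mathbb R^p)^{B_i}$ for $1\le i\le2K+1$. Draw the following independently:

- for each node $v$ of height $1$, a matrix $A_v$ as in Definition 5;
- for each leaf $v$, a vector $g_v\sim N(0,I/\nu)$ in $\mathbb R^D$;
- for each node $v$ other than the root, a *key* $w_v$ uniform on the unit sphere of $\mathbb R^p$.

**Right-hand sides and targets.** With $\mathsf T_j$ denoting the Chebyshev polynomials, let

$$\pi_s(\lambda)=(-1)^s\frac{\mathsf T_{2s+1}(\sqrt{\lambda/m})}{(2s+1)\sqrt{\lambda/m}}.$$

This is a polynomial of degree $s$ with $\pi_s(0)=1$ and $\lambda\pi_s(\lambda)^2\le m/(2s+1)^2$ on $[0,m]$. Set

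$$\rho=\frac\tau4,\qquad\beta=\frac{127}c,\qquad s=\Big\lfloor\frac{cD}{2\nu}\Big\rfloor,\qquad s'=\Big\lceil\frac{\beta\sqrt m}\rho\Big\rceil.$$

For a leaf $v$ whose parent has matrix $A$, define

$$b_v=\pi_s(A)g_v,\qquad z_v=A^{-1}\big(I-\pi_{s'}(A)\big)b_v.$$

Given $g_v$, the vectors $b_v$ and $A^{-1}(g_v-b_v)$ can both be computed exactly with $sD$ measurements. A further $s'D$ measurements give $z_v$.

Call the sample *regular* if every matrix lies in $\mathcal G$ and $g_v^TA^{-1}g_v\le4$ at every leaf. By Lemma 6, (6) and Gaussian concentration, this fails with probability at most $3Me^{-\nu/2}$. For a regular sample, the bound on the polynomials gives

$$\|b_v\|\le\beta,\qquad\|Az_v-b_v\|\le\rho/2,\qquad\|z_v-A^{-1}b_v\|\le\rho/2.\tag{7}$$

**Smooth building blocks.** Let $\bar R=\beta+2$. Fix two infinitely differentiable functions on $\mathbb R$:

- $\chi$ is nonincreasing, equals $1$ on $(-\infty,1]$, and equals $0$ on $[2,\infty)$;
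- $\zeta$ is odd, satisfies $0\le\zeta'\le1$, equals the identity on $[-\bar R^2,\bar R^2]$, and is constant for large arguments.

Write $\bar\zeta=\sup\zeta$ and $\Phi(y)=\zeta(\|y\|)y/\|y\|$, with $\Phi(0)=0$. For a node $v$ of height $1$, define the truncated quadratic

$$a_v(y^0)=\frac{m^2}2\,\Phi(y^0/m)^T(A_v-I)\,\Phi(y^0/m),$$

and put $a_v=0$ at greater heights. If $A_v\in\mathcal G$, then $a_v\ge0$ and $\langle\nabla a_v(y^0),y^0\rangle\ge0$.

For a unit vector $w\in\mathbb R^p$, let

$$Q_w(u)=\big(1-\chi(8\|u-w\|)\big)\big(\zeta(\langle u,w\rangle)+\bar\zeta\big).$$

Then $0\le Q_w\le2\bar\zeta$, and

$$Q_w(u)=0\ \text{ if }\|u-w\|\le\tfrac18,\qquad
Q_w(u)-\zeta(\langle u,w\rangle)=\bar\zeta\ \text{ if }\|u-w\|\ge\tfrac14.\tag{8}$$

**The recursion.** Each node $v$ of height $i$ will have a function $h_v(y^0,\dots,y^i)$, a target $z_v$ for $y^i$, and a cut-off

$$\psi_v=\chi\big(\|y^i-z_v\|/\rho_i\big),\qquad \rho_0=\rho,\qquad\rho_i=\frac{M_{i-1}\sqrt{B_i}}{16}\quad(i\ge1).$$

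For a leaf, $z_v$ was defined above and $h_v=-\zeta(\langle b_v,y^0\rangle)$.

Let $v$ have height $i\ge1$. Denote the data of its $j$th child by $h_j,\psi_j,z_j,w_j$. Put $u=y^i/M_{i-1}$, $w=(w_1,\dots,w_{B_i})$ and $z_v=M_{i-1}w$. With $u_{<j}=(u_1,\dots,u_{j-1})$, define the *gates*

$$\gamma_j(u)=\chi\big(32\|u_{<j}-w_{<j}\|\big)\,\big(1-\chi(16\|u_j-w_j\|)\big).$$

At most one gate is nonzero at any point. Wherever a gate equals $0$ or $1$, all its derivatives vanish. Set

$$h_v=a_v+\sum_{j=1}^{B_i}\Big\{\Lambda_iM_{i-1}\big[Q_{w_j}(u_j)-\zeta(\langle u_j,w_j\rangle)\big]
+\gamma_j(u)\big[h_j-\Lambda_iM_{i-1}\psi_j\,Q_{w_j}(u_j)\big]\Big\}.\tag{9}$$

To specify the constants, let $\Gamma=48\sup|\chi'|$, which bounds $\|\nabla\gamma_j\|$, and put

$$H_0=\bar\zeta,\qquad\Lambda_i=32(\Gamma H_{i-1}+1),\qquad H_i=H_{i-1}+5\bar\zeta\Lambda_i+\bar R^2.$$

For a regular sample, induction on the height gives

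$$h_v\ge-H_iM_i\ \text{ everywhere},\qquad|h_v|\le H_iM_i\ \text{ if }\|y^0\|\le\bar R.\tag{10}$$

Here we used $a_v\le m\bar R^2\le M_1\bar R^2$ on the latter set.

Finally, for a node of height $i\ge1$, let

$$F_v=\frac12\|y^0\|^2+\sum_{i'=1}^i\frac{\Lambda_{i'}}{2M_{i'-1}}\|y^{i'}\|^2+h_v.$$

For a leaf $v$ with parent $v'$, let $F_v=\frac12\|y^0\|^2+a_{v'}+h_v$. The hard objective $F$ is the function attached to the root.

**Lemma 9.** *There is a constant $C_1$, depending only on $K$, such that every regular sample satisfies*

$$F(0)-\inf F\le C_1M,\qquad\|\nabla^2F\|\le C_1m,\qquad\|\nabla^3F\|\le C_1.$$

*Proof.* The first bound follows from (10). Write $\lesssim$ for inequality up to a factor depending only on $K$. We show that, at height $i\ge1$,

$$\|\nabla^\mu h_v\|\lesssim mM_i^{2-\mu}\quad(\mu=0,1,2),\qquad\|\nabla^3h_v\|\lesssim1.\tag{11}$$

The functions $\Phi$, $Q_w$, $\gamma_j$ and $\chi(\|\cdot\|)$, and their first three derivatives, are bounded independently of the dimensions. There are four kinds of term in (9).

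1. By scaling, $\|\nabla^\mu a_v\|\lesssim m^{3-\mu}$ for $\mu\le3$. This suffices because $M_1\ge m$.
2. The ungated summands depend on separate blocks. Their sum is $\lesssim M_i$ in absolute value, its gradient is $\lesssim\sqrt{B_i}$, and its second and third derivatives are $\lesssim1$.
3. Since $\rho_{i-1}\gtrsim M_{i-1}^{1/2}$, the $\mu$th derivative of $M_{i-1}\gamma_j\psi_jQ_{w_j}$ is $\lesssim M_{i-1}^{1-\mu/2}$.
4. For $i=1$, the product $\gamma_jh_j$ and its first three derivatives are $\lesssim1$, by (7). For $i\ge2$, each derivative of the gate contributes a factor $1/M_{i-1}$. By induction, the $\mu$th derivative of $\gamma_jh_j$ is $\lesssim mM_{i-1}^{2-\mu}$ for $\mu\le2$, and the third is $\lesssim1+m/M_{i-1}\lesssim1$.

At any point, only one index $j$ contributes terms of the last two kinds. This proves (11). The remaining part of $F$ is a quadratic with Hessian $\lesssim1$. ∎

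**Lemma 10.** *Let the sample be regular, and let $\delta=\rho/2$. At every point where $\|\nabla F\|<\delta$, the vectors $u$ and $w$ of the root satisfy $\|u-w\|<1/32$.*

*Proof.* Suppose first that $\|y^0\|>\bar R$. By (7), the cut-offs of all leaves vanish near this point. Expanding (9) gives

$$\nabla_{y^0}F=y^0+\theta_1\nabla a_{v'}(y^0)-\theta_2b_v$$

for some nodes $v',v$ and some $\theta_1,\theta_2\in[0,1]$. Taking the inner product with $y^0$ shows that $\|\nabla F\|\ge\|y^0\|-\beta>\delta$.

Now let $\|y^0\|\le\bar R$. We prove by induction that, for every node $v$ of height $i$ and every $\lambda\ge0$,

$$\Big\|\nabla\Big(F_v+\frac\lambda2\|y^i-z_v\|^2\Big)\Big\|<\delta\quad\Longrightarrow\quad\|y^i-z_v\|\le\rho_i.\tag{12}$$

For a leaf, the gradient in (12) is

$$(A+\lambda I)(y^0-z_v)+(Az_v-b_v).$$

Its norm is at least $\|y^0-z_v\|-\rho/2$, which proves (12).

Let $i\ge1$, and assume the left side of (12). Let $j$ be the first index with $\|u_j-w_j\|\ge1/8$, or $j=B_i+1$ if there is none. Put $\xi=u_{<j}-w_{<j}$. If $\xi\ne0$, differentiate with respect to $y^i_{<j}$ in the direction $\xi/\|\xi\|$. The contributions are as follows.

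- By (8), the quadratic and ungated terms give $(\Lambda_i+\lambda M_{i-1})\|\xi\|$.
- By (10), the terms $\gamma_{j'}h_{j'}$ together give at least $-\Gamma H_{i-1}$.
- The terms $-\Lambda_iM_{i-1}\gamma_{j'}\psi_{j'}Q_{w_{j'}}$ vanish near the point if $j'\ne j$. For $j'=j$ the contribution is nonnegative, because $\gamma_j$ is nonincreasing in this direction.

Hence $\Lambda_i\|\xi\|<\Gamma H_{i-1}+1$, that is, $\|\xi\|<1/32$.

Suppose that $j\le B_i$. Then $\gamma_j=1$, the other gates equal $0$, and all gates have zero gradient. The gradient with respect to $(y^0,\dots,y^{i-1})$ is

$$\nabla F_j-\Lambda_iM_{i-1}Q_{w_j}(u_j)\nabla\psi_j,$$

where $F_j$ belongs to the $j$th child. The second term, with its sign, is a nonnegative multiple of $y^{i-1}-z_j$. The induction hypothesis therefore gives $\psi_j=1$.

The two occurrences of $Q_{w_j}$ in (9) now cancel in the gradient with respect to $y^i_j$, which equals

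$$\Lambda_i\big(u_j-\zeta'(t)w_j\big)+\lambda M_{i-1}(u_j-w_j),\qquad t=\langle u_j,w_j\rangle.$$

We have $\zeta'(t)=1$ for $|t|\le2$, and $(t-\zeta'(t))(t-1)\ge(t-1)^2/2$ for $|t|>2$. Thus

$$\langle u_j-\zeta'(t)w_j,\ u_j-w_j\rangle\ge\tfrac12\|u_j-w_j\|^2.$$

This gradient consequently has norm at least $\Lambda_i/16>\delta$, a contradiction.

It follows that $j=B_i+1$ and $\|u-w\|<1/32$. This proves (12). Taking the root and $\lambda=0$ proves the lemma. ∎

## 6. Proof of Theorem 3

Let $l'=1$ for the second-order oracle and $l'=l$ for the restriction oracle, so that $\bar n=r/l'\ge n$. The *query set* of a call is $\{x_k\}$ in the first case and $x_k+\operatorname{range}(S_k^T)$ in the second. It is an affine set of dimension at most $l'$. All implied constants depend only on $K$.

**Step 1: parameters.** Regard $F$ as a function of the first coordinates of $\mathbb R^d$. Let $f(x)=\alpha F(\omega x)$, where

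$$\alpha\omega\delta=2\epsilon,\qquad\alpha\omega^3C_1=L_H.$$

Then $\alpha\asymp\epsilon^{3/2}L_H^{-1/2}$ and $\alpha\omega^2\asymp(L_H\epsilon)^{1/2}$. By Lemma 9, there is $c_1\in(0,1)$ such that $f\in\mathcal F(r,\Delta,L_g,L_H)$ for every regular sample, provided that $F$ has at most $r$ variables and

$$m\le c_1\kappa,\qquad M\le c_1T.\tag{13}$$

Moreover, $\|\nabla f(x)\|\le\epsilon$ implies $\|\nabla F(\omega x)\|<\delta$. After rescaling the queries, we may work with $F$.

We choose a small constant $c_2>0$ first, and then a large $C_K$. Put $\bar m=c_2\min\{\kappa,n^{2/3}\}$ and

$$D=\lfloor r/2\rfloor,\qquad\nu=\big\lceil D\sqrt{1000/\bar m}\,\big\rceil,\qquad p=\lceil l'\bar n^{1/6}\rceil,$$

$$B_1=2\lceil m\rceil,\qquad B_2=\dots=B_{2K+1}=2\Big\lfloor\tfrac12(c_1T/B_1)^{1/(2K)}\Big\rfloor.$$

Under (2), we have $\bar m/4\le m\le\bar m$, $1/c\le\nu\le cD$, and

$$\nu\ge r/n^{1/3}\ge l'\bar n^{2/3}.\tag{14}$$

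Also $c_1T/B_1\ge c_1/(4c_2)\ge4^K$. It follows that

$$2\le B_i\le\bar n^{2/3},\qquad 4^{-K}c_1T\le M\le c_1T.$$

Thus (13) holds. The number of variables is at most $D+2(2K+1)l'\bar n^{5/6}\le r$.

**Step 2: a schedule.** Call a leaf *early* if the path from the root to it always takes one of the first half of the children. There are $2^{-2K-1}M$ early leaves. Taking them from left to right, assign to each a *stage* of

$$q=\Big\lfloor\frac{cD^2}{2\nu(K+1)(l+1)}\Big\rfloor\asymp n\sqrt m$$

consecutive calls. The total number of scheduled calls is of order $n\sqrt m\,T\asymp\mathcal N$, and it is at most $\bar n^{K+2}$. Choose $c_K$ so that the method stops before the last scheduled call. Pad its run so that the last call is made at its output point.

Consider the stage of a leaf $v$. Call a key *hidden* if it belongs to a node on the path from the root to $v$, or to a later sibling of such a node. A call in this stage *strikes* if its query set contains a point at which either

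- $\|y^0-z_v\|\le2\rho$, or
- $\|y^i_j/M_{i-1}-w_j\|\le1/4$, where $w_j$ is a hidden key belonging to the $j$th child of the path node of height $i$.

Let $\Omega_v$ be the open set on which neither condition holds. On $\Omega_v$ we have $\psi_v=0$. At a path node of height $i\ge1$, more than half of the children's keys are hidden. Hence

$$\|u-w\|>\tfrac14\sqrt{B_i/2}>\tfrac18\sqrt{B_i},$$

and the cut-off of that node vanishes too.

If the path continues through child $j$ of that node, then on $\Omega_v$ formula (9) simplifies as follows:

- the summands with index below $j$ are unchanged;
- summand $j$ equals $\Lambda_iM_{i-1}\bar\zeta+\chi(32\|u_{<j}-w_{<j}\|)\,h_j$;
- each later summand equals $\Lambda_iM_{i-1}\bar\zeta$.

Making these replacements along the whole path defines a smooth function $F^{(v)}$ on the entire space, equal to $F$ on $\Omega_v$. It depends only on the data of nodes strictly to the left of the path, on the matrix at the parent of $v$, and on $b_v$.

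In the *ideal run*, calls in the stage of $v$ are answered using $F^{(v)}$. If no call of the ideal run strikes, the ideal and actual runs coincide. The key of the root's last child is always hidden. Hence, if the sample is also regular, Lemma 10 shows that the output has $\|\nabla F\|\ge\delta$.

It remains to bound the probability of a strike in the ideal run. Condition on all the method's random draws, including the non-free rows of every sketch.

**Step 3: strikes on keys.** A hidden key has not been used in the current stage or any earlier one. It is therefore independent of the query set.

The projection of the query set onto the relevant block lies in a linear subspace of $\mathbb R^p$ of dimension at most $2l'$. A strike requires the projection of the key onto this subspace to have norm at least $\sqrt{15}/4$. The expected norm is at most $\sqrt{2l'/p}\le1/2$. By concentration on the sphere, a given call strikes a given hidden key with probability at most $e^{-p/20}$.

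**Step 4: strikes on targets.** Fix a call in the stage of $v$. Let $A$ be the matrix at the parent of $v$. Condition also on the whole sample except $A$ and $g_v$. We simulate the ideal run up to this call by a procedure of the kind in Proposition 8.

Only the stages of $v$ and its earlier siblings involve $A$. They involve it through $b_v$, through the right-hand sides and targets of those siblings, and through the truncated quadratic.

The restriction of the truncated quadratic to $x_k+\operatorname{range}(S_k^T)$ is determined by the numbers $\xi^TA\xi'$, where $\xi,\xi'$ range over the $y^0$-components of $x_k$ and of the rows of $S_k$. These numbers suffice to answer either oracle. There are at most $(l+1)^2$ of them. At most $(K+1)(l+1)$ involve $x_k$ or a free row, and the others can be requested in advance.

Before receiving $g_v$, the procedure

1. computes the right-hand sides and targets of the earlier siblings;
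2. simulates all earlier stages;
3. makes the measurements between non-free rows for every call of the current stage.

The number of measurements is at most

$$B_1(s+s')D+B_1q(l+1)^2\lesssim m^{3/2}Dl\lesssim c_2^{3/2}D^2,$$

which is at most $D^2/16$ for small $c_2$.

After receiving $g_v$, the procedure computes $b_v$ and $A^{-1}(g_v-b_v)$, and simulates the current stage. This takes at most

$$sD+q(K+1)(l+1)\le cD^2/\nu$$

measurements.

Project the query set of the fixed call onto $y^0$ and intersect it with the ball of radius $\beta+1$ about the origin. The resulting set has a $\rho$-net with at most $C_2^{l'}$ points, where $C_2=1+2(\beta+1)/\rho$. If the sample is regular and the call strikes the target, then (7) shows that some net point $\hat y$ satisfies

$$\|\hat y-A^{-1}b_v\|\le\rho+2\rho+\rho/2<\tau.$$

The known vector $\hat y+A^{-1}(g_v-b_v)$ is then within $\tau$ of $A^{-1}g_v$. Apply Proposition 8 to each position in the net. The probability that the sample is regular and this call strikes the target is at most $3C_2^{l'}e^{-c\nu}$.

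**Step 5: conclusion.** Each stage has at most $(2K+1)\bar n$ hidden keys. The probability that the sample is irregular or that some call strikes is therefore at most

$$3Me^{-\nu/2}+\bar n^{K+2}\Big((2K+1)\bar n\,e^{-p/20}+3C_2^{l'}e^{-c\nu}\Big).$$

By (14) and $p\ge\bar n^{1/6}$, this is at most $1/(2n)$ when $C_K$ is large. Conditional on regularity, the method succeeds with probability at most $1/n$. Some regular sample therefore has the property stated in the theorem. ∎

## 7. A matching method with scaled Gaussian sketching matrices

The upper bound simulates two known full-space methods. In our notation, for $T\ge1$ and $\kappa$ above an absolute constant, their guarantees are as follows.

- Li and Lin [14] find an $\epsilon$-stationary point using $\mathcal O(T\sqrt\kappa)$ gradients.
- For an integer $1\le n_H\le2T$, Adil, Bullins, Sidford and Zhang [2, Theorem 1] find one using at most $n_H$ exact Hessians and $T\sqrt{T/n_H}\,\log^{\mathcal O(1)}(3T)$ gradients.

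*Proof of Theorem 4.* As in [17], we first restrict $f$ to one Gaussian subspace. Draw $G\in\mathbb R^{4r\times d}$ with independent $N(0,1/(4r))$ entries, and put $\tilde f(y)=f(G^Ty)$. By (3), all singular values of $GU$ lie in $[1/4,7/4]$ with probability at least $1-2e^{-r/8}$. On this event, $\tilde f$ has gradient and Hessian Lipschitz constants at most $4L_g$ and $8L_H$, and initial gap at most $\Delta$. Since $\nabla f$ lies in the range of $U$,

$$\|\nabla f(G^Ty)\|\le4\|\nabla\tilde f(y)\|.$$

It suffices to find an $(\epsilon/4)$-stationary point of $\tilde f$. This increases $T$ and $\kappa$ only by absolute factors.

Take $S_k=S_k'G$, where the $S_k'\in\mathbb R^{l\times4r}$ are independent scaled Gaussian matrices. A call at $G^Ty$ returns $S_k'\nabla\tilde f(y)$ and $S_k'\nabla^2\tilde f(y)S_k'^T$. Almost surely, any $\lceil4n\rceil$ consecutive calls at one point determine $\nabla\tilde f(y)$.

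Likewise, $\mathcal O(n^2)$ consecutive calls determine $\nabla^2\tilde f(y)$. Indeed, the map $X\mapsto(S_k'XS_k'^T)_k$ is injective on symmetric matrices for one particular choice of that many sketches. For $l\ge2$, use all pairs of coordinate blocks of size at most $\lfloor l/2\rfloor$ from a partition into $\mathcal O(n)$ blocks. For $l=1$, use the rows $(e_i+e_j)^T$ with $i\le j$. Some maximal minor of the map is thus a nonzero polynomial in the sketch entries, and it is almost surely nonzero for Gaussian sketches.

If $\kappa\le n^{2/3}$, simulate the method of [14], at a cost of $\mathcal O(nT\sqrt\kappa)$ calls. Otherwise $T\ge n^{2/3}$, and we simulate the method of [2] with $n_H=\lceil T/n^{2/3}\rceil$. Its Hessians cost $\mathcal O(n^2n_H)=\mathcal O(n^{4/3}T)$ calls, and its gradients cost $n^{4/3}T\log^{\mathcal O(1)}(3T)$ calls. In either case, stop when the stated budget is exhausted. ∎

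This method establishes the optimal number of calls. Unlike R-ARC, it may store and factorise a matrix of order $4r$.

**Comparison with related work.** The analyses in [7, 13, 16, 20] give upper bounds for particular random subspace second-order methods. Theorem 3 applies to all methods with the same access to $f$ and a fixed sketch size.

Carmon, Duchi, Hinder and Sidford [4] proved the lower bound $\Omega(T)$ in high dimension with full derivatives. For gradient methods, their exponent $12/7$ [5] was raised to $7/4$ by Zhou [21] in the deterministic case, and by Zhang et al. [19] in the randomised case, again in high dimension. Wu et al. [18] give lower bounds for the trade-off between gradient and Hessian queries. These oracles have no sketch size. The dependence on $l$ in (1) is the new part of Theorem 3, together with its validity for the restriction oracle.

Several ingredients of our proof have precedents. Wishart matrices were used for matrix–vector lower bounds by Braverman, Hazan, Simchowitz and Woodworth [3]; see [10] for sharp bounds on linear systems in that model. Lemma 7 replaces their conditioning argument by a dilation, which applies to arbitrary linear measurements. Defeating preprocessing by solving many instances is an established idea in complexity theory [1, 8]. Spanning a dominant eigenspace with random samples is the range-finding id e a surveyed in [12]. Hiding random directions behind flat cut-offs follows [4], and slowing each link of a nonconvex chain with an ill-conditioned quadratic follows [5, 19, 21]. The reuse of Hessians behind Theorem 4 is due to [2, 11].

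## 8. Conclusion

In the range (2), oblivious subspace methods have worst-case complexity $\mathcal N$. This is exact up to constants when $\kappa\le(r/l)^{2/3}$, and up to logarithms otherwise. Sketches smaller than the rank still permit the order $\epsilon^{-3/2}$, at the unavoidable cost factor $(r/l)^{4/3}$.

Two cases remain open. Our constants deteriorate with $K$, so we do not treat accuracies that are superpolynomially small in the dimension. We also do not treat large sketches whose rows are all chosen adaptively, because Step 4 needs most rows to be known before the current right-hand side is revealed.
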